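# A Short Convergence Proof for Regularized Federated Recommendation, with a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated recommenders learn user and item features while ratings stay on the clients. Liu et al. (CIKM 2024) state that their method RFRec converges linearly to the global optimum, and that its stochastic variant RFRecF does so up to a noise term. This statement cannot be proved as printed: under its hypotheses, the objective has no minimizer unless all ratings vanish. We prove this and recover the valid part of the result. A single short computation yields both estimates, with the original step sizes and constants, from the curvature properties on which the original argument relies. It needs no co-coercivity inequality, expected smoothness lemma or Hessian. We then establish those properties from scratch when the item matrices are also penalized toward a reference matrix. For that objective both estimates hold verbatim, and boundedness of the iterates is proved rather than assumed.

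## 1 Introduction

Matrix factorization predicts a rating by the inner product of a user vector and an item vector. In a federated recommender system (FedRS), these vectors must be learned without collecting the ratings. Liu et al. [1] give each client its own item matrix and penalize disagreement between the copies, following the formulation of Hanzely and Richtárik [2]. Their main result [1, Theorems 3.4 and 3.5] bounds the distance to the optimal model for gradient descent (RFRec) and for a stochastic variant (RFRecF).

Two issues arise. **1) Indirect proof:** the methods are treated separately, and the stochastic bound passes through co-coercivity, expected smoothness and a second-moment estimate, as in [3]. **2) Missing convexity:** both proofs rest on a strong convexity lemma [1, Lemma 3.3] that is false, and the theorems fail with it.

We therefore do not prove the printed statement. Our contributions are as follows.

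- We derive both estimates from one identity, assuming only curvature properties that the proofs in [1] use (Theorem 1).
- We refute the printed statement for every nonzero rating matrix, whether the optimum is sought in the whole space or among bounded models (Theorem 2).
- We prove two replacements with no convexity assumption. Unmodified RFRec contracts at the claimed rate toward a moving target (Corollary 1). With one added penalty, both methods satisfy the claimed estimates for a unique global optimum (Theorem 3).

## 2 Preliminary

### 2.1 Smoothness and Convexity

All norms are Euclidean, and Frobenius for matrices. For a differentiable function $h$, put
$$D_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle .$$
We call $h$ *$L$-smooth on $K$* if $D_h(y,x)\le\frac L2\|y-x\|^2$ for all $x,y\in K$. It is *$\mu$-strongly convex* if $D_h(y,x)\ge\frac\mu2\|y-x\|^2$ for all $x,y$.

### 2.2 Federated Recommender Systems

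Client $i\in\{1,\dots,n\}$ holds the row $R_i\in\mathbb R^{1\times m}$ of the rating matrix $R$, with $\|R_i\|\le M_r$. Its model consists of a user vector $u_i\in\mathbb R^d$ and an item matrix $V_i\in\mathbb R^{d\times m}$. We write $x=(u_i,V_i)_{i=1}^n$ and $\bar V=\frac1n\sum_iV_i$.

## 3 Methodology

We recall the problem and the methods, and then state the results. All proofs are in the Appendix, and none relies on a cited result.

### 3.1 Problem Formulation

For $\lambda,\lambda_u>0$, the objective of [1] is $F=f+\lambda\psi$, where
$$f(x)=\sum_i\big(\|R_i-u_i^TV_i\|^2+\lambda_u\|u_i\|^2\big),\qquad \psi(x)=\frac12\sum_i\|V_i-\bar V\|^2. \tag{1}$$
The map $\nabla\psi(x)=(0,V_i-\bar V)_i$ is an orthogonal projection, so $\psi$ is convex and $1$-smooth.

In [1], the models are assumed to remain in
$$\mathcal B=\{x:\ \|u_i\|\le M_u,\ \|V_i\|\le M_v\text{ for all }i\},\qquad M_u,M_v>0 .$$
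Being a polynomial, $f$ is $L$-smooth on $\mathcal B$ for some $L>0$.

### 3.2 Methods

As in the main theorems of [1], we consider the recursions without clipping or privacy noise. Both have the form
$$x^{k+1}=x^k-\alpha\nabla h_k(x^k). \tag{2}$$

**RFRec** takes $h_k=F$.

**RFRecF** fixes $p\in(0,1)$. Independently at each step, it takes $h_k=f/(1-p)$ with probability $1-p$ and $h_k=\lambda\psi/p$ with probability $p$.

### 3.3 Convergence Results

For an optimal model $z$, define
$$\mathcal L=\max\Big\{\frac L{1-p},\frac\lambda p\Big\}\ge L+\lambda,\qquad \sigma^2=\frac{\|\nabla f(z)\|^2}{1-p}+\frac{\lambda^2\|\nabla\psi(z)\|^2}{p}.$$
The claim of [1] is that, if $\lambda>2M_r^2/\lambda_u+6M_u^2$, there is $\mu>0$ such that for all $k$,
$$\text{RFRec},\ 0<\alpha\le\tfrac1{L+\lambda}:\qquad \|x^k-z\|^2\le(1-\alpha\mu)^k\|x^0-z\|^2, \tag{3}$$
$$\text{RFRecF},\ 0<\alpha\le\tfrac1{2\mathcal L}:\qquad \mathbb E\|x^k-z\|^2\le(1-\alpha\mu)^k\|x^0-z\|^2+\frac{2\alpha\sigma^2}\mu. \tag{4}$$
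We begin with conditions under which these estimates are true.

**Theorem 1 (RFRec and RFRecF).** *Let $f$ be any differentiable function, let $\lambda\ge0$, and let $z$ be a global minimizer of $F=f+\lambda\psi$. Suppose the iterates lie in a set $K$ on which $f$ is $L$-smooth, and that for some $0<\mu\le L+\lambda$,*
$$D_F(z,x)\ge\tfrac\mu2\|x-z\|^2\qquad(x\in K). \tag{C1}$$
*Then (3) holds. Estimate (4) holds if, in addition,*
$$D_f(x,z)\ge0\qquad(x\in K). \tag{C2}$$

Condition (C1) is weaker than strong convexity of $F$. Condition (C2) is used tacitly in [1], whose expected smoothness lemma bounds $\|\nabla f(x)-\nabla f(z)\|^2$ by $2LD_f(x,z)$. Example 2 shows that it cannot be dropped. Thus Theorem 1 covers every case in which the original argument is valid.

The proof applies smoothness between two consecutive iterates. The resulting error is absorbed by the squared length of the step, so the second moment of the gradient at $x^k$ never has to be estimated.

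### 3.4 Analysis of the Original Objective

The next lemma underlies both the refutation and the repair.

**Lemma 1.** *If $\nabla_{u_i}f(x)=0$, the residual $e_i=R_i-u_i^TV_i$ satisfies*
$$\langle e_i,u_i^TV_i\rangle=\lambda_u\|u_i\|^2,\qquad \|e_i\|^2+2\lambda_u\|u_i\|^2\le M_r^2 .$$

**Theorem 2 (No optimal model).** *Let $F$ be given by (1), with $R\ne0$ and $\lambda>2M_r^2/\lambda_u$.*

*(a) At every stationary point, all $u_i$ vanish and $F=\|R\|^2>\min_{\mathcal B}F$. In particular, $F$ has no global minimizer.*

*(b) If $z$ is instead a minimizer over $\mathcal B$, then (3) and (4) are false for every $\mu>0$, even along runs that stay in $\mathcal B$.*

*(c) Every run of RFRec with $0<\alpha\le1/(L+\lambda)$ that stays in $\mathcal B$ has $u_i^k\to0$ for all $i$, and $F(x^k)\ge\|R\|^2$ for all $k$.*

By (c), neither a better starting point nor measuring distance to the whole set of minimizers rescues (3). Under the hypotheses of [1], all ratings predicted by RFRec tend to zero. This concerns the theorem only, and says nothing against the finite-horizon experiments in [1].

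### 3.5 Corrected Convergence Results

Fix a reference matrix $W\in\mathbb R^{d\times m}$ and define
$$g(x)=f(x)+\frac\rho2\sum_i\|V_i-W\|^2,\qquad \rho>\frac{2M_r^2}{\lambda_u}+4M_u^2 .$$
Choose $\theta\in(0,1)$ close enough to $1$ that
$$\mu:=\min\Big\{2(1-\theta)\lambda_u,\ \rho-4M_u^2-\frac{2M_r^2}{\theta\lambda_u}\Big\}>0. \tag{5}$$

**Lemma 2.** *For every $\kappa\ge0$, the function $g+\kappa\psi$ has a unique global minimizer $z$. If $x$ has $\|u_i\|\le M_u$ for all $i$, then both $D_g(x,z)$ and $D_g(z,x)$ are at least $\frac\mu2\|x-z\|^2$.*

The first consequence keeps the algorithm and hypotheses of [1] and changes only the target.

**Corollary 1 (Unmodified RFRec).** *Let $\lambda>2M_r^2/\lambda_u+4M_u^2$, $0<\alpha\le1/(L+\lambda)$ and $x^k,x^{k+1}\in\mathcal B$. Let $z^k$ minimize $f+\frac\lambda2\sum_i\|V_i-\bar V^k\|^2$, the objective with the server model frozen. With $\rho=\lambda$ in (5),*
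$$\|x^{k+1}-z^k\|^2\le(1-\alpha\mu)\|x^k-z^k\|^2 .$$

The second keeps both conclusions and changes the local loss.

**Theorem 3 (Anchored objective).** *Suppose $M_u^2\ge M_r^2/\lambda_u$, and take $r>0$ with $r^2\ge2(M_r+M_u\|W\|)^2/\rho$. Let $L$ be a smoothness constant of $g$ on*
$$K=\{x:\ \|u_i\|\le M_u,\ \|V_i-W\|\le r\text{ for all }i\}.$$
*Replace $f$ by $g$ in $F$, in both methods and in $\sigma^2$. Then, for every $\lambda>0$ and $x^0\in K$, the iterates remain in $K$ and satisfy (3) and (4) at the stated step sizes. Here $z$ is the unique global minimizer of $g+\lambda\psi$, and $\mu$ is given by (5).*

The anchor is strong, so Theorem 3 describes training near a given item matrix, such as a pretrained one. The optimum is nontrivial when $WR^T\ne0$. Indeed, if all its $u_i$ vanished, minimality would force $V_i=W$, and some gradient $\nabla_{u_i}g=-2WR_i^T$ would be nonzero. For $W=0$, uniqueness and the symmetry $x\mapsto-x$ give $z=0$.

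### 3.6 Analysis of Communication Rounds

In the setting of Theorem 3, the round counts of [1, 2] carry over. RFRec uses two rounds per step. With $\alpha=1/(L+\lambda)$, it reduces the squared error by a factor $\varepsilon\in(0,1)$ within $2\lceil\frac{L+\lambda}\mu\log\frac1\varepsilon\rceil$ rounds.

For RFRecF, a round is counted when two consecutive draws differ. Take $p=\lambda/(L+\lambda)$ and $\alpha=1/(2(L+\lambda))$. The first term of (4) shrinks by a factor $\varepsilon$ within $T=\lceil\frac{2(L+\lambda)}\mu\log\frac1\varepsilon\rceil$ steps, which take at most $2p(1-p)T$ rounds in expectation. The second term remains, since $\sigma$ does not depend on $k$.

## 4 Examples

**Example 1 (Where convexity fails).** The proof of [1, Lemma 3.3] examines the Hessian in one client's variables at a time. It misses the directions in which all item matrices move together, along which $\psi$ is constant. Take $d=m=1$ and all $R_i=1$. On the plane $u_i=u$, $V_i=v$,
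$$F=n\big[(1-uv)^2+\lambda_uu^2\big]$$
for every $\lambda$. The origin is a saddle. Moreover, $F$ is positive on the whole space but tends to $0$ along $v=1/u$ as $u\to0$.

**Example 2 (Condition (C2) is needed).** Take two clients with scalar models $v_1,v_2$ and no user vectors. Let $\lambda=4$, $\mu=1/10$ and $f=-\frac12v_1^2+v_2^2+\frac\mu2\|v\|^2$. Then $f$ is $3$-smooth, and $F=\frac12(v_1-2v_2)^2+\frac\mu2\|v\|^2$ is $\mu$-strongly convex, with $z=0$ and $\sigma=0$. Let $p=\frac12$, $\alpha=\frac1{2\mathcal L}=\frac1{16}$ and $x^0=(2,1)$. Since $\nabla F(x^0)=\mu x^0$ and $\lambda\nabla\psi(x^0)=(2,-2)$,
$$\mathbb E\|x^1\|^2\ge5-10\alpha\mu+16\alpha^2=5=\|x^0\|^2,$$
which violates (4).

## 5 Related Works

Estimates (3) and (4) are known for smooth strongly convex problems with convex components; see the survey [4]. Needell, Srebro and Ward [5] use co-coercivity to obtain a bound of this type. Gower et al. [3] prove the form (4) under (C1) and expected smoothness, and [2] specializes it to $f+\lambda\psi$. Co-coercivity remains the usual tool for controlling the variance in recent work [6]. The closest proof of (4) that we know is that of Dragomir, Even and Hendrikx [7]. It also works with the divergences $D_h$, but passes through a splitting lemma and a co-coercivity lemma.

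Our tool is the three-point identity of Chen and Teboulle [8]. Its use for deterministic gradient steps is standard [9, 10], so we claim no novelty for the RFRec half of Theorem 1. Smoothness at the next iterate also appears in stochastic mirror descent, with a different notion of variance [11]. The simplification here is to obtain (4) directly from the identity. The usual proof of co-coercivity applies convexity and smoothness at an auxiliary point, whereas we apply them at the next iterate and skip the intermediate lemmas. This matters when smoothness holds only on a bounded set: the auxiliary point may leave the set, and the function-value form of co-coercivity can fail on open convex domains [12].

Scaling and rotation symmetries are well-known obstacles to convexity in matrix factorization [13]. The penalty in $g$ is a proximal term of the kind used in FedProx [14]. We know of no earlier correction of [1].

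## 6 Conclusion

The RFRec and RFRecF estimates follow together from one identity once the objective has suitable curvature relative to its minimizer. In the stated parameter range, the original objective has no minimizer for nonzero ratings, so the printed theorems are false. The claimed contraction holds for RFRec relative to the current server model, and both estimates hold in full after the item matrices are anchored.

## A Appendix

**Proof (Theorem 1).** Write one step of (2) as $y=x+s$ with $s=-\alpha\nabla h(x)$, and put $\xi=\nabla h(z)$. Let $\ell=L+\lambda$ for RFRec and $\ell=\mathcal L$ for RFRecF, so that $h$ is $\ell$-smooth on $K$. We have $D_h(y,z)\ge0$, by minimality of $z$ for RFRec, and by (C2) or convexity of $\psi$ for RFRecF. Expanding the definitions gives
$$\|y-z\|^2=\|x-z\|^2-\|s\|^2-2\alpha\langle\nabla h(x),y-z\rangle, \tag{6}$$
$$\langle\nabla h(x)-\xi,\,y-z\rangle=D_h(z,x)+D_h(y,z)-D_h(y,x)\ \ge\ D_h(z,x)-\tfrac\ell2\|s\|^2 .$$
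Hence
$$\|y-z\|^2\le\|x-z\|^2-2\alpha D_h(z,x)-2\alpha\langle\xi,x-z\rangle-\big[(1-\alpha\ell)\|s\|^2+2\alpha\langle\xi,s\rangle\big].$$
The bracket is at least $-2\alpha^2\|\xi\|^2$. For RFRec this holds because $\xi=0$ and $\alpha\ell\le1$. For RFRecF it follows from $\alpha\ell\le\frac12$ and $\frac12\|s+2\alpha\xi\|^2\ge0$.

Now average over $h$ with $x$ fixed. Since $\mathbb Eh=F$ and $\mathbb E\xi=\nabla F(z)=0$, condition (C1) gives
$$\mathbb E\|y-z\|^2\le(1-\alpha\mu)\|x-z\|^2+2\alpha^2\,\mathbb E\|\xi\|^2 .$$
Here $\mathbb E\|\xi\|^2$ is $0$ for RFRec and $\sigma^2$ for RFRecF. As $0<\alpha\mu\le1$, iterating and summing the geometric series proves (3) and (4). ∎

**Proof (Lemma 1).** The hypothesis reads $V_ie_i^T=\lambda_uu_i$. Pairing with $u_i$ gives the equality. Expanding $R_i=e_i+u_i^TV_i$ then gives
$$\|R_i\|^2=\|e_i\|^2+2\lambda_u\|u_i\|^2+\|u_i^TV_i\|^2,$$
which implies the inequality. ∎

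**Proof (Theorem 2).** (a) At a stationary point, Lemma 1 applies and $\lambda(V_i-\bar V)=2u_ie_i$. Pairing this equation with $V_i$ and summing gives the first equality below, and taking norms gives the second:
$$2\lambda_u\sum_i\|u_i\|^2=\lambda\sum_i\|V_i-\bar V\|^2=\frac4\lambda\sum_i\|u_i\|^2\|e_i\|^2\le\frac{4M_r^2}\lambda\sum_i\|u_i\|^2 .$$
Since $4M_r^2/\lambda<2\lambda_u$, all $u_i$ vanish. Then $V_i=\bar V$ and $F=\|R\|^2$.

Now choose $j$ with $R_j\ne0$ and a unit vector $w\in\mathbb R^d$, and put $c=M_v/\|R_j\|$. Set every $V_i=cwR_j$, set $u_j=tw$, and let the other $u_i$ be zero. For small $t>0$ this point lies in $\mathcal B$, and
$$F=\|R\|^2-2tc\|R_j\|^2+O(t^2)<\|R\|^2 .$$
A global minimizer would be stationary, so none exists.

(b) By (a), $z\ne0$. Both $\nabla f$ and $\nabla\psi$ vanish at $0$, so both methods started at $0$ stay there. Thus (3) fails at $k=1$. Estimate (4) fails for large $k$ once $\alpha$ is so small that $\alpha\mu<1$ and $2\alpha\sigma^2/\mu<\|z\|^2$.

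(c) Smoothness gives $F(x^{k+1})\le F(x^k)-\frac\alpha2\|\nabla F(x^k)\|^2$. Since $F\ge0$, the gradients tend to zero, so every limit point is stationary. By (a) and compactness of $\mathcal B$, we get $u_i^k\to0$, and $F(x^k)$ decreases to $\|R\|^2$. ∎

**Proof (Lemma 2).** The function $g+\kappa\psi$ is continuous and coercive, so it has a minimizer $z$. The terms added to $f$ do not involve the $u_i$, so Lemma 1 applies at $z$.

Since $g$ is a sum over clients, it suffices to bound the divergences of one summand $g_i$. Let $(u,V)$ and $(u+a,V+H)$ be that client's components of $z$ and $x$. Put
$$e=R_i-u^TV,\qquad q=a^TH,\qquad \Delta=(u+a)^T(V+H)-u^TV,\qquad N=\lambda_u\|a\|^2+\tfrac\rho2\|H\|^2 .$$
The part of $\Delta$ that is linear in $(a,H)$ is $\Delta-q$. Therefore
$$D_{g_i}(x,z)=\|e-\Delta\|^2-\|e\|^2+2\langle e,\Delta-q\rangle+N=\|\Delta\|^2-2\langle e,q\rangle+N .$$
Exchanging the two points replaces $(e,\Delta,q)$ by $(e-\Delta,-\Delta,q)$, so
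$$D_{g_i}(z,x)=\|\Delta+q\|^2-\|q\|^2-2\langle e,q\rangle+N .$$
Use $\|q\|\le\|a\|\|H\|$ and $2\langle e,q\rangle\le\theta\lambda_u\|a\|^2+\|e\|^2\|H\|^2/(\theta\lambda_u)$. Both divergences are then at least
$$(1-\theta)\lambda_u\|a\|^2+\Big(\frac\rho2-\frac{\|e\|^2}{\theta\lambda_u}-\|a\|^2\Big)\|H\|^2. \tag{7}$$
Since $\|a\|^2\le2\|u\|^2+2M_u^2$ and $\theta<1$, Lemma 1 gives
$$\frac{\|e\|^2}{\theta\lambda_u}+\|a\|^2\le\frac{\|e\|^2+2\lambda_u\|u\|^2}{\theta\lambda_u}+2M_u^2\le\frac{M_r^2}{\theta\lambda_u}+2M_u^2 .$$
So (7) is at least $\frac\mu2(\|a\|^2+\|H\|^2)$, as required.

For $D_{g_i}(x,z)$ the term $-\|q\|^2$ is absent, so that bound holds for every $x$. Hence
$$(g+\kappa\psi)(x)-(g+\kappa\psi)(z)=D_g(x,z)+\kappa D_\psi(x,z)\ge\tfrac\mu2\|x-z\|^2$$
everywhere, which proves uniqueness. ∎

**Proof (Corollary 1).** Take $W=\bar V^k$ and $\rho=\lambda$. Then $\nabla g(x^k)=\nabla F(x^k)$, the function $g$ is $(L+\lambda)$-smooth on $\mathcal B$, and $\mu\le\lambda$. Lemma 2 with $\kappa=0$ gives (C1) for $g$. Apply Theorem 1 to this one step, with $(g,0,L+\lambda)$ in place of $(f,\lambda,L)$. ∎

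**Proof (Theorem 3).** We first show that $x\mapsto x-\gamma\nabla g(x)$ preserves $K$ for $0<\gamma\le1/L$. Fix $x\in K$ and consider one block, $w=u_i$ or $w=V_i-W$. As a function of this block, $g$ is a constant plus
$$\varphi(w)=\|b-Aw\|^2+c\|w\|^2,$$
where $A$ is linear and $(b,c)$ is $(R_i,\lambda_u)$ or $(R_i-u_i^TW,\rho/2)$, respectively. This quadratic is $L$-smooth on a ball, hence everywhere, and so $2c\le L$. For $w^+=w-\gamma\nabla\varphi(w)$,
$$\langle\nabla\varphi(w),w^+\rangle=\varphi(w^+)-\varphi(0)+D_\varphi(0,w)-D_\varphi(w^+,w)\ge-\|b\|^2+c\|w\|^2-\tfrac L2\|w^+-w\|^2 .$$
Identity (6), with $0$ in place of $z$, now gives
$$\|w^+\|^2\le(1-2\gamma c)\|w\|^2+2\gamma c\cdot\frac{\|b\|^2}c .$$
By hypothesis, $\|b\|^2/c$ is at most $M_u^2$ or $r^2$, respectively. So each block stays in its ball.

The map $x\mapsto x-\beta\nabla\psi(x)$ also preserves $K$ for $0\le\beta\le1$, since it replaces $V_i$ by $(1-\beta)V_i+\beta\bar V$. A step of RFRecF is one of these two maps, with $\gamma=\alpha/(1-p)$ or $\beta=\alpha\lambda/p$. A step of RFRec is their convex combination with weights $\frac L{L+\lambda}$ and $\frac\lambda{L+\lambda}$, where $\beta=\gamma L=\alpha(L+\lambda)\le1$. As $K$ is convex, all iterates lie in $K$.

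Finally, $\mu\le2\lambda_u\le L$. Lemma 2 with $\kappa=\lambda$, together with $D_\psi\ge0$, gives (C1) and (C2). Theorem 1 completes the proof. ∎
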